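# THE KNOWLEDGE GRADIENT FOR CONTINUOUS PARAMETERS CAN BE EXPONENTIALLY SLOWER THAN THE EXACT KNOWLEDGE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient for continuous parameters (KGCP) of Scott, Frazier, and Powell approximates the knowledge gradient by maximizing over sampled decisions only. We show that this approximation can cost exponentially many noisy measurements. For every small $\Delta$, we give a problem on a square where the exact knowledge gradient reaches expected opportunity cost $\Delta$ in $O(1)$ measurements, while KGCP needs $\exp(c/\Delta^2)$. The prior is correctly specified. It has a concave quadratic mean and a squared exponential covariance whose variance and length scale are sufficiently large, depending on $\Delta$. Both policies start at the prior maximizer, without a space-filling design. We also prove that, under a correctly specified Gaussian prior with constant noise variance, KGCP makes the expected maximum posterior variance $O((\log N)^{-1/2})$. The example shows that this bound is sharp in the worst case.

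**Key words.** Bayesian Global Optimization, Gaussian Process Regression, Knowledge Gradient, Lower Bounds

**AMS subject classifications.** 62L05, 62L10, 60G15

## 1. Introduction

We wish to maximize an expensive function from few noisy measurements. The knowledge-gradient (KG) policy takes the measurement that most increases the expected maximum of the posterior mean. Over a continuous set this criterion is hard to compute, so Scott, Frazier, and Powell [8] restrict the maximum to the past decisions and the decision under consideration. They prove, under assumptions on the posterior means and correlations, that the resulting KGCP policy drives the posterior variance to zero. They give no rate, and no bound on the loss caused by the approximation.

We show that the loss can be exponential on a problem that is nearly a concave quadratic. KGCP credits an improvement in a new direction only through a point sampled in that direction. In our example, the direct value of the first such point is a Gaussian tail probability. Refining the optimum along a line that has already been sampled is worth at least a multiple of $n^{-2}$. KGCP therefore remains on one line for an exponentially long time.

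We establish three results.

1. On a cube, with a quadratic prior mean and a sufficiently flat squared exponential covariance, KGCP started at the prior maximizer needs exponentially more measurements than KG (Theorem 3.1).
2. A conditional version of this separation holds with a constant prior mean, on a nonconvex compact set (Corollary 5.2).
3. Under a correctly specified prior with constant noise variance, the variance guarantee of [8] holds in expectation at rate $(\log N)^{-1/2}$, without the assumptions on posterior means and correlations. The worst-case rate cannot be improved (Theorem 6.1 and Corollary 6.2).

Section 2 discusses earlier work, and Section 3 states the example. Section 4 analyzes KGCP while it samples on a line. Section 5 proves that it stays there and compares it with KG. Section 6 gives the matching convergence rate.

## 2. Literature Review

The KG policy for correlated normal beliefs is due to [4], and KGCP to [8]. Consistency of exact KG on continuous domains is proved in [2], which does not treat KGCP. Our upper bound uses its idea of summing one-step gains. Finite-time bounds for finitely many alternatives appear in [6].

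The cost of approximating KG has mainly been studied numerically. Discretization-free methods are developed in [11], and several approximations are compared in [9]. Without noise, [10] identifies KGCP as the minimum of the expected improvement and an expected decrement. We know of no earlier lower bound separating KGCP from exact KG with noisy observations. For noise-free expected improvement, [12] and [3] give examples of inconsistency, caused respectively by a misspecified objective and by estimated parameters. Neither cause is present here.

Our argument uses two further known ideas. The first is that a single measurement can have a very small value even when further learning is valuable [5]. A related competition between exponentially and polynomially small values determines the sampling rates of expected improvement in [7]. The second is that Gaussian process regression approaches polynomial regression as the covariance becomes flat [1]. We prove the simple case that we need.

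## 3. The Model

Let $\mu$ be a Gaussian process with continuous paths on a compact set $\mathcal X$. Measuring $x^n$ reveals $\mu(x^n)$ plus independent $\mathcal N(0,\lambda)$ noise. Let $\mathcal F^n$ denote the information in the first $n$ measurements, and let $\mu^n,\Sigma^n$ be the posterior mean and covariance. Then
$$\mu^{n+1}(x)=\mu^n(x)+\frac{\Sigma^n(x,x^n)}{\sqrt{\lambda+\Sigma^n(x^n,x^n)}}Z_{n+1},\tag{3.1}$$
where the $Z_n$ are independent standard normal variables. The KG and KGCP policies maximize, respectively,
$$\nu^{KG,n}(x)=\mathbb E\Big[\max_{\mathcal X}\mu^{n+1}\,\Big|\,\mathcal F^n,x^n=x\Big]-\max_{\mathcal X}\mu^n,$$
$$\bar\nu^{KG,n}(x)=\mathbb E\Big[\max_{i\le n}\mu^{n+1}(x^i)\,\Big|\,\mathcal F^n,x^n=x\Big]-\max_{i\le n}\mu^n(x^i)\Big|_{x^n=x}.$$
Maximization is exact, ties are broken by any measurable rule, and all parameters are known. Both policies implement a maximizer of $\mu^n$ over all of $\mathcal X$. We measure performance by the expected opportunity cost and the maximum posterior variance,
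$$\mathbb E\,OC_n=\mathbb E\max_{\mathcal X}\mu-\mathbb E\max_{\mathcal X}\mu^n,\qquad v_n=\max_{x\in\mathcal X}\Sigma^n(x,x).$$
The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### 3.1. The Example

Let $p\ge2$, $\mathcal X=[-1,1]^p$, $\lambda=1$, $x^\circ=(\tfrac12,0,\dots,0)$, and $\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. Set
$$\mu^0(x)=-\frac\kappa2|x-x^\circ|^2,\qquad \Sigma^0(x,x')=\beta\exp\Big(-\frac{(x-x')^T\Lambda(x-x')}{2\beta}\Big).\tag{3.2}$$
This is the covariance of [8] with activities $\alpha_i=\Lambda_{ii}/(2\beta)$. KGCP assigns value zero to every first decision, and we start both policies at $x^0=x^\circ$. We write $x=(t,z)$ with $t\in[-1,1]$, put $q=|z|^2$, and call $\{q=0\}$ the *axis*.

**Theorem 3.1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $0<\varepsilon\le\frac12$, $\kappa\ge\kappa_0$, and $N\le\exp(c\kappa^2/\varepsilon^2)$. Then, for all $\beta\ge\beta_0(p,\varepsilon,\kappa,N)$:*

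*(a) Under KGCP, with probability at least $0.99$, all of $x^0,\dots,x^{N-1}$ lie on the axis. For $1\le n\le N$,*
$$\mathbb E\,OC_n\ge\frac{(p-1)\varepsilon}{3\kappa},\qquad \mathbb E\,v_n\ge\frac{(p-1)\varepsilon}{2}.$$

*(b) Under KG, for $Cp\log p\le n\le N$,*
$$\mathbb E\,OC_n\le\frac{Cp}{\kappa n}+p^2e^{-\kappa^2/32}.$$

The choice $p=2$, $\varepsilon=\frac12$, $\kappa=1/(7\Delta)$ gives the separation in the abstract. For large $p$, take $\varepsilon=\frac12$ and $\kappa=\sqrt p$. Then KG has expected opportunity cost below one after $O(p\log p)$ measurements, while that of KGCP is at least $\sqrt p/7$ after $e^{cp}$ measurements.

### 3.2. Updating Equations in the Flat Limit

For $n\ge1$, let $\bar x_n$ be the average of $x^0,\dots,x^{n-1}$, and define
$$\Gamma_n=\Big(\Lambda^{-1}+\sum_{i<n}(x^i-\bar x_n)(x^i-\bar x_n)^T\Big)^{-1},$$
$$\sigma_n(x)=\frac{\Gamma_n(x-\bar x_n)}{\sqrt{1+1/n+(x-\bar x_n)^T\Gamma_n(x-\bar x_n)}}.$$
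Put $m_1=0$ and $m_{n+1}=m_n+\sigma_n(x^n)Z_{n+1}$, using the actual decisions and the innovations in (3.1). Finally, let
$$\varphi(m)=\max_{x\in\mathcal X}\{\mu^0(x)+m^T(x-x^\circ)\}.$$

**Lemma 3.2.** *Fix $p,\varepsilon,\kappa,N$ and let $\beta\to\infty$. Uniformly over $1\le n\le N$ and all decisions,*
$$\Sigma^n(x,x')=1/n+(x-\bar x_n)^T\Gamma_n(x'-\bar x_n)+o(1),$$
$$\mu^n(x)-\mu^n(x^\circ)=\mu^0(x)+m_n^T(x-x^\circ)+o(1)\sum_{k\le n}|Z_k|.$$
*These expansions may be differentiated to any fixed order. If the past decisions and $x'$ lie on the axis, the expansions of $\mu^n(x)$, $\Sigma^n(x,x')$ and $\Sigma^n(x,x)$ may also be differentiated in $(t,q)$.*

*If $Y\sim\mathcal N(0,I_p)$ is independent, then $m_n+\Gamma_n^{1/2}Y\sim\mathcal N(0,\Lambda)$. Uniformly over policies,*
$$\mathbb E\,OC_n=\mathbb E\big[\varphi(m_n+\Gamma_n^{1/2}Y)-\varphi(m_n)\big]+o(1).\tag{3.3}$$

Proof: We have $\Sigma^0(x,x')=\beta-\frac12(x-x')^T\Lambda(x-x')+O(1/\beta)$, with all the indicated derivatives. Hence
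$$\Sigma^1(x,x')=\Sigma^0(x,x')-\frac{\Sigma^0(x,x^\circ)\Sigma^0(x',x^\circ)}{1+\beta}\longrightarrow1+(x-x^\circ)^T\Lambda(x'-x^\circ).$$
Also, $\mu^1-\mu^0$ is constant up to $O(|Z_1|/\sqrt\beta)$. Later updates are smooth operations with denominators at least one. Applied to the limit, they are the updates of linear regression with a flat prior on the intercept. This gives the expansions.

We have $\Gamma_{n+1}=\Gamma_n-\sigma_n(x^n)\sigma_n(x^n)^T$. Thus $\exp(\mathrm i\,\omega^Tm_n-\omega^T\Gamma_n\omega/2)$ is a martingale for every $\omega$, which proves the distributional identity.

Given $\mathcal F^1$, the gradient of $\mu-\mu^1$ has covariance tending to $\Lambda$. Its derivatives of each higher order have variances tending uniformly to zero. Sobolev embedding and Taylor's formula give $\mathbb E[\max\mu-\mu(x^\circ)]\to\mathbb E\varphi(\Lambda^{1/2}Y)$. The expansion of $\mu^n$ now gives (3.3). □

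### 3.3. Maxima of Lines

For a standard normal $Z$, define
$$\Psi(a,b)=\mathbb E\max_i(a_i+b_iZ)-\max_ia_i,\qquad\psi(b,d)=\mathbb E(|b|Z-|d|)^+.$$
By (3.1), KGCP has the form $\Psi(a,b)$. Subtracting a common line does not change $\Psi$. Let $*$ index a line with largest intercept. We use three elementary properties.

- **(P1)** $\Psi(a,b)\ge\psi(b_i-b_*,a_i-a_*)$ for every $i$.
- **(P2)** The function $\gamma\mapsto\Psi(a,\gamma b)$ is even, convex, and zero at zero.
- **(P3)** After a line $(a',b')$ is added, the new value lies between $F$ and $\Psi(a,b)+F$, where $F=\psi(b'-b_*,a'-a_*)$. If $a'\le a_*$, the new value is at least $\Psi(a,b)$.

The upper bound in (P3) holds because the maximum increases by at most $(a'-a_*+(b'-b_*)Z)^+$. We also use the standard estimates $\psi(1,d)\asymp e^{-d^2/2}/(1+d^2)$ and $\psi(1,d)\le e^{-d^2/2}$.

## 4. The KGCP Policy on the Axis

Suppose $x^i=(t_i,0)$ for $i<n$. Let $P_n=\{t_0,\dots,t_{n-1}\}$, and let $\bar t_n$ be the average of these decisions. Define
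$$J_n=1+\sum_{i<n}(t_i-\bar t_n)^2,\qquad h_n=\frac1{\kappa J_n},\qquad \xi_n=\frac12+\frac{(m_n)_1}{\kappa},$$
$$\delta_n=\operatorname{dist}(\xi_n,P_n),\qquad e_n=\xi_n-\bar t_n,\qquad w_n=h_n|e_n|,\qquad\tau=\varepsilon/\kappa.$$
Here $\xi_n$ is the peak of the limiting posterior mean, and $h_n$ is the scale on which one measurement moves it. We omit the index $n$ when it is fixed.

For a candidate $(t,q)$, put
$$u=t-\xi,\qquad y=t-\bar t,\qquad\rho=\sqrt{1+1/n+y^2/J+\varepsilon q},\qquad S=hy/\rho.$$
Divide the lines of KGCP by $\kappa$ and subtract the line corresponding to $(\xi,0)$. By Lemma 3.2, they converge, with their derivatives in $(t,q)$, to
$$\begin{aligned}a_i&=-\tfrac12(t_i-\xi)^2,& b_i&=(t_i-\xi)S\quad(i<n),\\ a_n&=-\tfrac12(u^2+q),& b_n&=uS+\tau q/\rho.\end{aligned}\tag{4.1}$$
Let $K_n(t,q)=\Psi(a,b)$, and let $I_n(S)$ be the value of $\Psi$ for the old lines alone. Write $K_n(t)$ and $S_n(t)$ when $q=0$, and set
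$$G_n=\max_tK_n(t),\qquad s_n=\max_t|S_n(t)|.$$
We call $t_n$ *nearly greedy* if $K_n(t_n)\ge0.99G_n$.

An axis measurement gives
$$\begin{gathered}\xi_{n+1}=\xi_n+S_n(t_n)Z_{n+1},\qquad J_{n+1}=J_n+\frac n{n+1}(t_n-\bar t_n)^2,\\ \kappa^2S_n(t_n)^2=1/J_n-1/J_{n+1}.\end{gathered}\tag{4.2}$$
The maximum $s_n$ is attained at an endpoint, and $h_n/\sqrt3\le s_n\le2h_n$. Moreover,
$$|t-\bar t|\le|\bar t|+0.51\quad\Longrightarrow\quad|S(t)|\le0.95s.\tag{4.3}$$
Indeed, with $D=1+|\bar t|\le2$ and $A=J(1+1/n)\ge1$, the squared ratio is $y^2(A+D^2)/(D^2(A+y^2))$. Subject to $|y|\le D-0.49$, it is largest at $A=1$, $D=2$, $|y|=1.51$, where it is below $0.87$.

### 4.1. One-Step Estimates

Let $t_*\in P_n$ be nearest to $\xi_n$, and put
$$F_n(t)=\psi\big((t-t_*)S_n(t),\ (u^2-\delta_n^2)/2\big).$$

**Lemma 4.1.** *Suppose $|\xi_n-\frac12|\le40/\kappa$ and $\kappa$ is large. Then $\delta_n\le40/\kappa$, and:*

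1. *$F(t)\le K(t)\le I(S(t))+F(t)$, and $I(S)\le(|S|/s)G$ for $|S|\le s$.*
2. *$G\le2h(\delta+h)$.*
3. *If $\delta+w\le|e|/2$, then $G\ge cw(\delta+w)$.*
4. *Let $0<\gamma\le1/18$. If $|S_n(t_n)|\le\gamma h_n$, $|Z_{n+1}|\le1/\gamma$, and $|\xi_{n+1}-\frac12|\le40/\kappa$, then $G_{n+1}\ge(c/\gamma)K_n(t_n)$.*

Proof: The bound on $\delta$ holds because $t_0=\frac12$. Both endpoints have intercept at most $a_*$, so (P3) gives $I(s)\le G$. Part 1 follows from (P2) and (P3).

For $|r|\ge d\ge0$,
$$-\tfrac12(r^2-d^2)+rSZ\le d|SZ|+\tfrac12S^2Z^2.\tag{4.4}$$
Taking $d=\min(\delta,|u|)$ proves part 2.

For part 3, take $t$ at distance $\delta+w$ from $\xi$, on the side opposite $t_*$. Then $|S(t)|\ge w/(2\sqrt6)$ and $F(t)=(2\delta+w)\psi(S(t),w/2)$.

For part 4, summing over the breakpoints of the upper envelope, as in [4], gives
$$K_n(t_n)=\sum(r'-r)\,\psi\Big(S_n(t_n),\frac{r+r'}2-\xi_n\Big),$$
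where $r<r'$ range over consecutive points of $P_{n+1}$. The same formula with $s_{n+1}$ and $\xi_{n+1}$ gives $I_{n+1}(s_{n+1})\le G_{n+1}$. Since $J_{n+1}\le5J_n$, we have $s_{n+1}\ge h_n/9$. Also $|\xi_{n+1}-\xi_n|\le h_n$. The claim follows term by term from
$$\psi(1/9,|d|+1)\ge c\,\psi(1/18,d)\ge\frac{c}{18\gamma}\psi(\gamma,d).$$
The first inequality holds because the ratio of the two functions is continuous, positive, and tends to infinity with $|d|$. The second follows from convexity. □

### 4.2. The Sample Mean Stays Away from the Peak

Define
$$M_n=\sum_{k=1}^{n-1}\big(\delta_{k+1}-\mathbb E[\delta_{k+1}\mid\mathcal F^k]\big).$$
Stop $M_n$ and $\xi_n$ just before the first measurement off the axis. Both are martingales whose increments have conditional variance at most $S_k(t_k)^2$. By (4.2), these variances sum to at most $\kappa^{-2}$. Let $\mathcal E$ be the event that, for all $n$,
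$$|\xi_n-\tfrac12|\le40/\kappa,\qquad|M_n|\le40/\kappa,\qquad\sum_{k\le n}Z_k^2\le1000n.$$
Apply Doob's maximal inequality to the two martingales and to the reverse martingale of averages of $Z_k^2$. This gives $\mathbb P(\mathcal E)\ge1-2/1600-1/1000>0.997$.

**Proposition 4.2.** *There is an absolute $\eta>0$ such that the following holds for all large $\kappa$. Suppose $\mathcal E$ occurs and $x^1,\dots,x^{n-1}$ are nearly greedy axis decisions.*

- *If $n=1$, then $\delta_1=e_1=0$ and $G_1\ge c\kappa^{-5}e^{-\kappa^2/4}$.*
- *If $n=2$, then $\delta_2\le C\kappa^{-2}$, $|e_2|\asymp\kappa^{-1}$, and $G_2\ge c\kappa^{-2}$.*
- *If $n\ge3$, then $e_n\ge\eta/2$, $J_n\asymp n$, and $G_n\ge ch_n(\delta_n+h_n)$.*

Proof: At $n=1$,
$$K_1(t)=u^2\psi\Big(\frac1{\kappa\sqrt{2+u^2}},\frac12\Big)\asymp\kappa^{-3}u^2e^{-\kappa^2(2+u^2)/8}.$$
This gives the bound on $G_1$ and shows that $|t_1-\frac12|\asymp1/\kappa$. Hence $\delta_2\le|\xi_2-\frac12|\le C\kappa^{-2}$ and $|e_2|\asymp1/\kappa$. It follows that
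$$G_2\ge I_2(s_2)=|t_1-t_0|\,\psi(s_2,e_2)\ge c\kappa^{-2}.$$

We next locate $t_2$. By Lemma 4.1(1), a nearly greedy decision with $F_k(t_k)\le0.01G_k$ has $|S_k(t_k)|\ge0.98s_k$. By (4.3), it satisfies
$$|t_k-\bar t_k|>|\bar t_k|+0.51,\qquad\text{and so }t_k<-\tfrac12\text{ if }\bar t_k\ge\tfrac14.\tag{4.5}$$
The first argument of $\psi$ in $F_2(t)$ has size at most $(|u|+\delta_2)(|u|+|e_2|)/\kappa$. For $|u|\le1/\kappa$, this gives $F_2(t)\le C\kappa^{-3}$. For $|u|>1/\kappa$, it gives $F_2(t)\le\psi(Cu^2/\kappa,u^2/4)\le Ce^{-c\kappa^2}$. Thus (4.5) applies, and $t_2<-\frac12$.

Put $W_n=n(\frac12-\bar t_n)=\sum_{i<n}(\frac12-t_i)$. We prove by induction that $W_n\ge\eta n$ for $n\ge3$. During the induction, $c$ and $C$ do not depend on $\eta$. We choose $\eta$ small and then $\kappa$ large. The base case holds because $W_3\ge1-C/\kappa>8\eta\cdot3$.

Whenever $W_k\ge\eta k$, we have $e_k\ge\eta/2$. Lemma 4.1(3) then gives
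$$G_k\ge c\eta^2h_k(\delta_k+h_k).\tag{4.6}$$
Call step $k$ *near* if $|t_k-\frac12|\le\eta^2$, and *far* otherwise. At a far step, $F_k(t_k)\le\psi(4h_k,\eta^4/4)\le0.01G_k$, because $h_k\le1/\kappa$ is small. Far steps therefore satisfy (4.5).

Suppose $n\ge4$ is the first index with $W_n<\eta n$. Let $m\in[3,n)$ be the last index with $W_m>8\eta m$. If $\bar t_m\ge\frac14$, then $W_{m+1}\ge W_m-\eta^2$. Otherwise, $W_{m+1}\ge m/4-\frac12\ge m/12$. In both cases $W_{m+1}\ge6\eta m$.

For $m<k<n$ we have $\frac12-8\eta\le\bar t_k\le\frac12-\eta$. In this range a far step increases $W$ by at least one, and a near step decreases it by at most $\eta^2$. If there are $f$ far steps, then
$$6\eta m+f\le(\eta+\eta^2)n\le1.5\eta n.$$
So $m\le n/4$ and $n\ge12$, and the range contains at least $n/4-1\ge n/6$ disjoint triples of consecutive steps. At most $1.5\eta n$ of its steps are far. On $\mathcal E$, at most $81000\eta^2n$ have $|Z_{k+1}|>1/(9\eta)$. For small $\eta$, some triple $k,k+1,k+2$ contains neither kind of step.

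Lemma 4.1(4), with $\gamma=9\eta$, applies to all three steps. Together with (4.6), it gives
$$G_{k+3}\ge(c/\eta)\,h_k(\delta_k+h_k).$$
But $\delta_{k+3}\le\delta_k+3h_k$, so Lemma 4.1(2) gives $G_{k+3}\le8h_k(\delta_k+h_k)$. This is a contradiction for small $\eta$, and the induction is complete.

Now fix $\eta$. Every step $k\ge3$, near or far, has $|t_k-\bar t_k|\ge\eta/2$. Thus $J_n\ge cn$ by (4.2). The bound $J_n\le n+1$ always holds. □

### 4.3. The Sampled Decisions Track the Peak

**Proposition 4.3.** *Under the hypotheses of Proposition 4.2, if $n\ge3$ and $\max_{k\le n}|Z_k|\le L$, then $\delta_n\le C(1+L)h_n$.*

Proof: We find a recent time at which $\delta_k\le Ch_k$, and then bound the subsequent growth of $\delta$. For a step $3\le k<n$, write $S=S_k(t_k)$ and $\delta'=\operatorname{dist}(\xi_k,P_{k+1})\le\delta_k$. By Proposition 4.2,
$$K_k(t_k)\ge c_1h_k(\delta_k+h_k)\tag{4.7}$$
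for an absolute $c_1>0$. Completing the square in (4.1) gives
$$\mathbb E[\delta_{k+1}^2\mid\mathcal F^k]=\delta'^2+S^2-2K_k(t_k).$$
If $\delta_k\ge4h_k/c_1$, the right side is at most $\delta_k^2-c_1h_k\delta_k$. Hence $\mathbb E[\delta_{k+1}\mid\mathcal F^k]\le\delta_k-c_1h_k/2$.

Let $A$ be a large absolute constant. For $n<3A$, the proposition follows from $\delta_n\le40/\kappa=40J_nh_n$. For $n\ge3A$, suppose that $\delta_k\ge4h_k/c_1$ throughout $n/A\le k<n$. The bounds defining $\mathcal E$ would give
$$0\le\delta_n\le\frac{120}\kappa-\frac{c_1}{2\kappa}\sum_{n/A\le k<n}\frac1{k+1},$$
which is false for large $A$. So there is a $k_0\in[n/A,n)$ with $\delta_{k_0}\le Ch_{k_0}$. Since $J_k\asymp k$, we also have $h_{k_0}\le Ch_n$.

Return to a general step $k$. Let $r_*\in P_{k+1}$ be nearest to $\xi_k$. Let $\delta''$ be the distance from $\xi_k$ to the nearest point of $P_{k+1}$ on the opposite side, with $\delta''=\infty$ if there is none. Put $\ell=\min\{\delta',(\delta''-\delta')/2\}$.

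For any other $r\in P_{k+1}$, the midpoint of $r$ and $r_*$ is at some distance $d\ge\ell$ from $\xi_k$, and $|r-r_*|\le2d+2\delta'$. The line of $r$ exceeds that of $r_*$ by at most $|r-r_*|(|SZ|-d)^+$. Therefore
$$\begin{aligned}K_k(t_k)&\le\mathbb E\big[(2|SZ|+2\delta_k)|SZ|;\ |SZ|>\ell\big]\\&\le8h_k(\delta_k+h_k)\,\mathbb E\big[1+Z^2;\ |Z|>\ell/(2h_k)\big].\end{aligned}$$
Comparison with (4.7) shows that $\ell\le C_1h_k$ for an absolute $C_1$. Thus, after each step, either $\delta'\le C_1h_k$, or $\xi_k$ lies in an interval with sampled endpoints and half-length at most $\delta_k+C_1h_k$.

Put $h=h_{k_0}$ and $d_0=\delta_{k_0}+(C_1+2L)h$. We claim that, for $k_0\le j\le n$, either $\delta_j\le d_0$, or $\xi_j$ lies in an interval with sampled endpoints and half-length at most $d_0+C_1h$.

This holds at $k_0$. If it holds at $j$, then after $t_j$ is added, $\xi_j$ is either within $C_1h$ of a sampled point or inside such an interval. The peak then moves by at most $2Lh$. It either remains in the interval or ends within $d_0$ of a sampled point. The claim follows, and $\delta_n\le d_0+C_1h\le C(1+L)h_n$. □

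## 5. Comparison to the Exact Knowledge Gradient

### 5.1. KGCP Does Not Leave the Axis

We now return to the actual covariance (3.2). Some points off the axis have a posterior mean as high as that of the best sampled point, so a Gaussian tail bound cannot exclude them. The estimates of Section 4 let us exclude them by a first-order condition.

**Lemma 5.1.** *There is an absolute $c_0\in(0,0.1]$ such that the following holds for large $\kappa$. Fix $n$ and $L$. Consider axis histories with $\max_{k\le n}|Z_k|\le L$ and*
$$|\xi_n-\tfrac12|\le40/\kappa,\qquad G_n\ge e^{-1/(8\tau^2)},\qquad\delta_n\le c_0|e_n|,\qquad\tau\delta_n\le w_n/10.\tag{5.1}$$
*For all sufficiently large $\beta$, uniformly over these histories, every maximizer of $\bar\nu^{KG,n}$ is a nearly greedy axis decision.*

Proof: By uniform convergence, it suffices to show that the maximizers lie on the axis. Suppose instead that there are histories and maximizers with $q>0$ along a sequence $\beta\to\infty$.

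At each such maximizer, choose measurably a highest line for every value of $Z$. Let $\pi_i$ be the probability that line $i$ is chosen, and let $g_i=\mathbb E[Z;\ i\text{ is chosen}]$. Keeping the same choices for any other family of lines gives
$$\mathbb E\max_i(a_i'+b_i'Z)\ge\sum_i(\pi_ia_i'+g_ib_i'),\tag{5.2}$$
with equality for the lines at the maximizer. Hold these weights fixed, and write $\pi=\pi_n$, $g=g_n$, and $R(t,q)=\sum_ig_ib_i(t,q)$.

The histories form a compact set. Pass to a subsequence along which the histories, maximizers and weights converge. The limiting point, which may have $q=0$, satisfies $K(t,q)\ge G$. Inequality (5.2) and its equality case pass to the limit. Applying them with slopes $0$ and $2b$ gives
$$G\le K(t,q)\le R\le\Psi(a,2b).\tag{5.3}$$
In the limit,
$$R=\frac{Uhy+g\tau q}{\rho},\qquad U=\sum_{i<n}g_i(t_i-\xi)+gu.$$
After passing to a further subsequence, one of two cases holds throughout.

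*Case 1: the new intercept is below the largest old intercept.* A small decrease in $q$ is feasible and leaves the largest intercept unchanged. Optimality and (5.2) imply $\partial_q(\pi a_n+R)\ge0$. In the limit,
$$\frac{\varepsilon R}{2\rho^2}\le\frac{g\tau}\rho-\frac\pi2\le\psi(\tau/\rho,\tfrac12)\le\frac\tau\rho e^{-\rho^2/(8\tau^2)}.$$
Since $\rho\ge1$ and $\tau$ is small,
$$G\le\frac{2\rho}\kappa e^{-\rho^2/(8\tau^2)}\le\frac2\kappa e^{-1/(8\tau^2)},$$
contrary to (5.1).

*Case 2: the new intercept is at least the largest old intercept.* In the limit, $u^2+q\le\delta^2$. If $e=0$, then $\delta=u=q=y=0$. All slopes vanish, so $K(t,q)=0<G$, a contradiction.

Suppose $e\ne0$. For large $\beta$, the maximizer has $|t|<1$ and $0<q<1$. We can therefore move in both directions along the level curve of $a_n$, parametrized by $t$. Along this curve all intercepts are fixed, so (5.2) forces $dR/dt=0$. In the limit $dq/dt=-2u$, and this condition becomes
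$$ghy+Uh-2g\tau u=R\,\frac{y/J-\varepsilon u}{\rho}.$$
We have $0.9|e|\le|y|\le1.1|e|$. Substituting $Uh=(R\rho-g\tau q)/y$ gives
$$g\Big(hy-2\tau u-\frac{\tau q}y\Big)=R\Big(\frac{y/J-\varepsilon u}\rho-\frac\rho y\Big).$$
Here $|2\tau u+\tau q/y|\le3\tau\delta\le0.3w$, while $|e|\le2$ and $1\le\rho\le3$. Hence
$$|g|\,w\le CR/|e|.\tag{5.4}$$

Also, $|S|\le1.1w$, $|b_n|\le1.5\delta w$, and $|b_n-b_*|\le3\delta w$, where $*$ indexes the best old line. Apply (4.4) to the old lines with $2S$ in place of $S$. With (5.3) and Lemma 4.1(3), this gives
$$R\le\Psi(a,2b)\le Cw(\delta+w)\le CG.$$

Finally, replace $b_n$ by $b_*$. By (P3), the resulting value of $\Psi$ is at most $I(S)$. Since $|t|\le0.51$, (4.3) and Lemma 4.1(1) give $I(S)\le0.95G$. By (5.2) and (5.4),
$$K(t,q)\le0.95G+|g|\,|b_n-b_*|\le\big(0.95+C\delta/|e|\big)G.$$
For small $c_0$ this is less than $G$, a contradiction. □

Proof of Theorem 3.1(a): Let $L=c_2/\tau$, where $c_2$ is a small absolute constant. If $N\le\exp(c/\tau^2)$, with $c$ small and $\kappa_0$ large, then
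$$\mathbb P\Big(\max_{k\le N}|Z_k|>L\Big)\le2Ne^{-L^2/2}\le0.001.$$
Work on $\mathcal E\cap\{\max_{k\le N}|Z_k|\le L\}$. Suppose that the decisions before time $n<N$ satisfy the hypotheses of Proposition 4.2. We verify (5.1).

For $n=1,2$, it follows directly from that proposition, since $e^{-1/(8\tau^2)}\le e^{-\kappa^2/2}$. For $n\ge3$,
$$G_n\ge ch_n^2\ge\frac{c\tau^2}{(N+1)^2}\ge e^{-1/(8\tau^2)},\qquad\frac{\delta_n}{|e_n|}\le\frac{80}{\eta\kappa}\le c_0.$$
Proposition 4.3 gives
$$\tau\delta_n\le C(\tau+c_2)h_n\le\eta h_n/20\le w_n/10.$$
By Lemma 5.1, $x^n$ is also a nearly greedy axis decision. Induction proves that the first $N$ decisions lie on the axis with probability at least $0.99$.

For an axis design, $\Gamma_n=\operatorname{diag}(1/J_n,\varepsilon,\dots,\varepsilon)$ and the last $p-1$ coordinates of $m_n$ vanish. Lemma 3.2, applied at a vertex, gives $v_n\ge(p-1)\varepsilon-o(1)$.

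The function $\varphi$ is a sum of convex functions of single coordinates. Each coordinate therefore contributes nonnegatively to (3.3), conditionally on any history. For an axis history, each of the last $p-1$ coordinates contributes
$$\mathbb E\max_{|r|\le1}\Big(\sqrt\varepsilon Zr-\frac\kappa2r^2\Big)\ge\frac\varepsilon{2\kappa}\mathbb E[Z^2;\ |Z|\le\kappa]\ge\frac{0.45\,\varepsilon}\kappa.$$
Both inequalities in (a) follow for large $\beta$. □

### 5.2. The Rate of the Exact Knowledge Gradient

Proof of Theorem 3.1(b): Let $\chi(r)=(r^+)^2/(1+r^+)$, which is convex and nondecreasing. Put $T=\operatorname{tr}\Gamma_n^2+|\Gamma_n\bar x_n|^2$. Average the numerator and denominator of $|\sigma_n(x)|^2$ over the vertices of the cube. The first average is $T$, and the second is at most $2+\sqrt{2pT}$. Since $T\ge(\operatorname{tr}\Gamma_n)^2/p$,
$$\max_x|\sigma_n(x)|^2\ge\frac{T}{2+\sqrt{2pT}}\ge\frac{\chi(\operatorname{tr}\Gamma_n)}{2p}.$$

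The convex function $\varphi$ has a $1/\kappa$-Lipschitz gradient and equals $|m|^2/(2\kappa)$ when $|m|_\infty\le\kappa/2$. Also $|\sigma_n(x)|\le1$. On $H_n=\{|m_n|_\infty\le\kappa/4\}$, subtracting the tangent plane and restricting to $|Z|\le1$ gives
$$\mathbb E_Z\,\varphi(m_n+\sigma_n(x)Z)-\varphi(m_n)\ge c|\sigma_n(x)|^2/\kappa.$$
Let $r_n=\mathbb E\,OC_n$. Under KG, Lemma 3.2 therefore yields
$$r_n-r_{n+1}=\mathbb E\max_x\nu^{KG,n}(x)\ge\frac c{\kappa p}\mathbb E[\chi(\operatorname{tr}\Gamma_n);H_n]-o(1).\tag{5.5}$$

By the distributional identity in Lemma 3.2 and Jensen's inequality, each coordinate of $m_n$ is sub-Gaussian with variance parameter one. Thus $\mathbb P(H_n^c)\le2pe^{-\kappa^2/32}$. With $\zeta=2p^2e^{-\kappa^2/32}$, equation (3.3) gives
$$2\kappa r_n\le\mathbb E\operatorname{tr}\Gamma_n+o(1)\le\mathbb E[\operatorname{tr}\Gamma_n;H_n]+\zeta+o(1).$$

Let $(d_n)_{n\le N}$ be any limit point of $(2\kappa r_n-\zeta)_{n\le N}$ as $\beta\to\infty$. Then $d_1\le p$. By (5.5) and Jensen's inequality,
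$$d_n-d_{n+1}\ge(c/p)\chi(d_n).$$
While $d_n\ge1$, each step multiplies it by at most $1-c/(2p)$. After that, $1/d_n$ increases by at least $c/(2p)$ per step as long as the sequence is positive. Hence $d_n\le Cp/n$ for $n\ge Cp\log p$. This proves (b). □

### 5.3. A Constant Prior Mean

The model of [8] allows a general prior mean, but its convergence section takes the mean to be constant. We can generate the quadratic trend from one preliminary measurement. Keep the function $\mu^0$ of (3.2), and define
$$\mathcal X_A=\{(\mu^0(x),x):x\in[-1,1]^p\}\cup\{x^-\},\qquad x^-=(-A,x^\circ).$$
Give this set prior mean zero, unit noise variance, and the covariance (3.2) with $\operatorname{diag}(1,\Lambda)$ in place of $\Lambda$. Identify its first part with the cube.

**Corollary 5.2.** *Let $p,\varepsilon,\kappa,N$ be as in Theorem 3.1. Measure $x^-$ first, and fix values of the first two innovations with $Z_2\ge1$. If $A$, and then $\beta$, are sufficiently large, KGCP's second decision is $x^\circ$. Continue either policy from these two measurements, counting the second as measurement one. Conditionally on them, the conclusions of Theorem 3.1 hold with $\kappa Z_2$ in place of $\kappa$.*

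Proof: After measuring $x^-$, the value of KGCP at a point of the cube depends only on
$$D=(A+\mu^0(x))^2+(x-x^\circ)^T\Lambda(x-x^\circ).$$
As $\beta\to\infty$, it converges, with its derivative in $D$, to $D/\sqrt{2\pi(2+D)}$. It is therefore strictly increasing in $D$ for large $\beta$. For large $A$, the unique maximizer of $D$ is $x^\circ$. Remeasuring $x^-$ has value zero.

After the second measurement, let $\beta\to\infty$. By the calculation in Lemma 3.2, the covariance on the cube becomes
$$\frac12+\frac{(\mu^0(x)+A/2)(\mu^0(x')+A/2)}{1+A^2/2}+(x-x^\circ)^T\Lambda(x'-x^\circ).$$
Up to a constant, the mean becomes $AZ_2\mu^0(x)/\sqrt{2+A^2}$. As $A\to\infty$, these converge, with all required derivatives, to the limits at $n=1$ in Lemma 3.2 with curvature $\kappa Z_2$. Those limits are the only properties of the prior used in the proof of Theorem 3.1.

It remains to account for $x^-$. Its variance tends to one, its covariance with the cube tends to zero with derivatives, and its mean relative to the cube tends to $-\infty$. Its contribution to the expected maxima, and its weights in (5.2), therefore vanish. Measuring it again leaves the limiting model on the cube unchanged and has limiting value zero. This excludes $x^-$ as a maximizer in Lemma 5.1 and does not affect (5.5). □

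## 6. Convergence

We now give a general upper bound, which does not depend on the form of the covariance.

**Theorem 6.1.** *Let $\mu$ be drawn from a Gaussian prior with continuous paths on a compact set $\mathcal X\subset\mathbb R^p$, and let the noise variance be a constant $\lambda>0$. Put*
$$B=\mathbb E[\max\mu-\min\mu],\qquad V=\max_{x,x'}\operatorname{Var}(\mu(x)-\mu(x')).$$
*Under KGCP with this prior, for $N\ge5$,*
$$\mathbb E\,v_N\le\frac{2\lambda}N+\frac{CB\sqrt{\lambda+V}}{\sqrt{\log N}}.$$
*In particular, $v_N\to0$ almost surely.*

Proof: Let $Q_n=\max_x\bar\nu^{KG,n}(x)$. The expectation of $\max_{i<n}\mu^n(x^i)$ lies between $\mathbb E\min\mu$ and $\mathbb E\max\mu$. It increases by at least $\mathbb EQ_n$ at step $n$. So some $n\in[N/2,N]$ has $\mathbb EQ_n\le2B/N$.

Let $\bar\mu=n^{-1}\sum_{i<n}\mu(x^i)$. The posterior covariance matrix at the sampled decisions is at most $\lambda I$, so $\operatorname{Var}(\bar\mu\mid\mathcal F^n)\le\lambda/n$. At a point $x$ of maximum posterior variance,
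$$\operatorname{Cov}(\mu(x)-\bar\mu,\mu(x)\mid\mathcal F^n)\ge v_n-\sqrt{v_n\lambda/n}\ge\tfrac12(v_n-\lambda/n).$$
Predicting from the first observation shows that $v_n\le\lambda+V$. Thus some slope in $\bar\nu^{KG,n}(x)$ differs from that of a line with largest intercept by at least
$$b=\frac{(v_n-\lambda/n)^+}{4\sqrt{2\lambda+V}}.$$

By (P1), $Q_n\ge\psi(b,\max\mu^n-\min\mu^n)$. On nonnegative arguments, $\psi$ is jointly convex and is nonincreasing in its second argument. Since $\mathbb E[\max\mu^n-\min\mu^n]\le B$, Jensen's inequality gives
$$\psi(\mathbb Eb,B)\le2B/N.$$
If $\mathbb Eb>0$, this implies $B>0$ and $\mathbb P(Z>2B/\mathbb Eb)\le2/N$. Hence $\mathbb Eb\le CB/\sqrt{\log N}$. Both conclusions follow because $v_n$ is nonincreasing. □

**Corollary 6.2.** *For every sufficiently large $N$, there is a prior of the form (3.2) on $[-1,1]^2$, with $\lambda=1$ and $B,V\le C$, for which KGCP started at $x^\circ$ satisfies*
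$$\mathbb E\,v_N\ge\frac c{\sqrt{\log N}},\qquad\mathbb E\,OC_N\ge\frac c{\sqrt{\log N}}.$$

Proof: Apply Theorem 3.1(a) with $p=2$, $\kappa=\kappa_0$, and $\varepsilon$ a small constant multiple of $(\log N)^{-1/2}$. Equation (3.2) gives $V\le6$. The Taylor estimate in the proof of Lemma 3.2 bounds $B$ by an absolute constant for large $\beta$. □

## 7. Conclusion and Future Work

Restricting the knowledge gradient to sampled decisions can turn a problem requiring a bounded number of measurements into one requiring exponentially many. The variance guarantee of [8] can be strengthened to the rate $(\log N)^{-1/2}$, and no faster rate holds uniformly over priors with bounded $B$ and $V$.

Our lower bound is a worst-case statement, since the covariance depends on the horizon. Its proof also uses the symmetry about the axis, which a Latin hypercube initial design would break. It remains open whether a comparable separation holds after such a design, or asymptotically for a single fixed prior.

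## REFERENCES

[1] S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich, *Gaussian process regression in the flat limit*, arXiv:2201.01074.

[2] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

[3] A.D. Bull, *Convergence rates of efficient global optimization algorithms*, Journal of Machine Learning Research, 12 (2011), pp. 2879–2904.

[4] P. Frazier, W.B. Powell, and S. Dayanik, *The knowledge-gradient policy for correlated normal beliefs*, INFORMS Journal on Computing, 21 (2009), pp. 599–613.

[5] P. Frazier and W.B. Powell, *Paradoxes in learning and the marginal value of information*, Decision Analysis, 7 (2010), pp. 378–403.

[6] Y. Li and S. Gao, *On the finite-time performance of the knowledge gradient algorithm*, arXiv:2206.06847.

[7] I.O. Ryzhov, *On the convergence rates of expected improvement methods*, Operations Research, 64 (2016), pp. 1515–1528.

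[8] W. Scott, P. Frazier, and W.B. Powell, *The correlated knowledge gradient for simulation optimization of continuous parameters using Gaussian process regression*, SIAM Journal on Optimization, 21 (2011), pp. 996–1026.

[9] J. Ungredda, M. Pearce, and J. Branke, *Efficient computation of the knowledge gradient for Bayesian optimization*, arXiv:2209.15367.

[10] J. van der Herten, I. Couckuyt, D. Deschrijver, and T. Dhaene, *Fast calculation of the knowledge gradient for optimization of deterministic engineering simulations*, arXiv:1608.04550.

[11] J. Wu and P. Frazier, *Discretization-free knowledge gradient methods for Bayesian optimization*, arXiv:1707.06541.

[12] D. Yarotsky, *Examples of inconsistency in optimization by expected improvement*, Journal of Global Optimization, 56 (2013), pp. 1773–1790.
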